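# Parallel Unmasking with Any Ordering Rule: Sharp Guarantees from Random Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models write several tokens per step, at positions chosen by confidence, a learned reward or a search. Their distribution-free convergence theory assumes positions chosen uniformly at random. Selection by score can incur constant error per token even with an exact denoiser and two tokens per step. We show that one device closes this gap: let the ordering rule choose from a **random shortlist**. If each masked position is shortlisted with probability $\rho$, every ranking, threshold or entropy-budget rule has factorization error at most $\rho$ times the total correlation of the target, whatever its scores. A guarantee survives even when the rule knows the target and picks an arbitrary subset of the shortlist. With $T$ equal steps and a shortlist $\kappa$ times the step size, the worst-case error per token, in units of the log-vocabulary size, is $\Theta(\kappa\log(T/\kappa)/T)$ for rankings and $\widetilde\Theta(\min\{1,\kappa/\sqrt T\})$ for arbitrary choices. The upper bounds hold for every target, and the lower bounds hold under mild size conditions. As a consequence, the near-linear step counts in total and dual total correlation known for random order extend to every score.

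## 1. Introduction

A diffusion language model can choose where to write next, and it can write in several places at once. Choosing positions by confidence helps an imperfect denoiser (Kim et al., 2025). Writing in parallel saves time, but it samples dependent tokens as if they were independent.

The resulting *factorization error* is well understood when the order is uniformly random (Li & Cai, 2025; Chen et al., 2025; Lavenant & Zanella, 2025). That theory does not cover scores, because dependent tokens can have similar scores and be selected together. Cai & Li (2026) let confidence set the size of each step, but scan positions in random order. They also prove that their guarantee fails when positions are sorted by entropy.

DPRM (Bu et al., 2026) treats the score as a replaceable module and learns it from rewards. This leads to our question: *can parallel decoding be guaranteed accurate for whatever ordering module is plugged in?* The answer lies in an implementation detail of DPRM. To save computation, it samples $N$ candidate positions and reveals the best $m$, typically with $N=4m$. Its analysis regards this shortlist as an approximation that improves with $N$. We show that the shortlist also controls the factorization error, for every score, and that this control weakens as $N$ grows.

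**Table 1.** Worst-case factorization error divided by $L\log V$, for length $L$, vocabulary size $V$, $T=L/m$ steps, $m\ge2$ and a uniform shortlist of size $N=\kappa m$. Theorem 3.5 gives the size conditions for the last two lower bounds.

| Positions revealed | Error | Reference |
|---|---|---|
| $m$ uniformly random | $O(1/T)$ | Li & Cai (2025) |
| Top $m$ by score, no shortlist | $\Theta(1)$ | Proposition 3.6; cf. Cai & Li (2026) |
| Top $m$ of the shortlist, any score | $\Theta(\kappa\log(T/\kappa)/T)$ | Corollary 3.4, Theorem 3.5 |
| Any $m$ of the shortlist | $\widetilde\Theta(\min\{1,\kappa/\sqrt T\})$ | Corollary 3.4, Theorem 3.5 |

The main difficulty is the last row. Random-order proofs use the fact that random reveals make the remaining tokens nearly independent. An adaptive rule can avoid those reveals, preserve the dependence, and search each new shortlist for dependent tuples. We split the dependence it finds into two parts. One part is explained by a further random sample of tokens, which is used only in the analysis, and no rule can collect much of this part over a whole run. The other part is small in the entire shortlist, whichever subset is chosen. Appendix A discusses further related work.

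## 2. The Shortlist as a Plug-in Module

### 2.1. A Generic View of Parallel Unmasking

Let $p$ be a distribution on $[V]^L$, with $V,L\ge2$ and any prompt held fixed. A *state* $s$ records the decoding history. Its masked set is $\mathcal M(s)$, of size $M$. At each step an *ordering rule* draws a set $A\subseteq\mathcal M(s)$ from a law depending on $s$. The decoder then draws the tokens $i\in A$ independently from the denoiser's marginals $p_\theta^i(\cdot\mid s)$. After a bounded number of steps it has written every token. Let $q$ be the output law.

The rule may use confidences, rewards, rollouts or full knowledge of $p$. It may not see the values that will be written before it chooses $A$. Scores based on provisional tokens are allowed if those tokens are redrawn after selection.

The *teacher-forced chain* draws $X\sim p$, runs the same rule, and reveals the coordinates of $X$. All expectations over states refer to this chain. Logarithms are natural unless marked. A subscript $s$ on an entropy or mutual information means conditioning on the visible tokens. Define the total correlations
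$$
\mathrm{TC}_s(B)=\sum_{i\in B}H_s(X_i)-H_s(X_B),\qquad \mathrm{TC}(s)=\mathrm{TC}_s(\mathcal M(s)).
$$
Write $\mathrm{TC}$ for the value at the fully masked state, so $\mathrm{TC}\le L\log V$. The dual total correlation is $\mathrm{DTC}=H(X)-\sum_iH(X_i\mid X_{-i})\le H(X)$.

### 2.2. Shortlisted Ordering

**Algorithm 1** One shortlisted step

```
Require: state s, host ordering rule, denoiser
  draw a random shortlist C of masked positions
  let the host rule choose A ⊆ C
  draw the tokens in A independently from the denoiser
```

Let $\mathrm{Ber}_\rho$ be the law of a subset containing each masked position independently with probability $\rho$. We use two properties of a step.

**Definition 2.1.** A step is *$\rho$-shortlisted* if $A$ can be coupled with a set $C\supseteq A$ whose law is pointwise at most $2\,\mathrm{Ber}_\rho$.

**Definition 2.2.** A step is *$\rho$-stable* if, for every masked $j$ and every nonnegative increasing set function $f$,
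$$
\mathbb E\big[\mathbf 1\{j\in A\}f(A\setminus j)\big]\le\rho\,\mathbb E f(A\setminus j).
$$

Call a choice map $c$, with $c(C)\subseteq C$, *substitutable* if $c(C)\setminus j\subseteq c(C\setminus j)$ for all $j\in C$ (Kelso & Crawford, 1982). In words, removing one candidate never expels another chosen candidate. Examples include the top $m$ by score, all candidates above a threshold, and the longest prefix in score order that fits an entropy budget.

**Lemma 2.3.** *Fix a state. Scores and choice maps may be random, but in parts 1 and 2 they are independent of the shortlist.*

1. *A substitutable choice from $C\sim\mathrm{Ber}_\rho$ is $\rho$-stable.*
2. *Draw $N\le M$ positions successively without replacement from a positive proposal whose masses are at most $\Lambda/M$. Taking the top $m\le N$ by score is $\min\{1,2\Lambda N/M\}$-stable. For the uniform proposal it is $(N/M)$-stable.*
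3. *Any choice from the shortlist of part 2 is $\rho$-shortlisted for every $\rho\in[4\Lambda N/M,1)$.*

Part 2 covers the generic DPRM controller (Algorithm 1 of Bu et al., 2026) on a reveal-only host, with its shortlist drawn without replacement. There $\Lambda$ bounds the ratio of the largest confidence to the mean confidence. Part 2 also covers softmax selection within the shortlist, which is a ranking after adding independent Gumbel noise.

## 3. Theoretical Guarantee

We first separate denoiser error from factorization error. We then bound the latter for stable rules and for arbitrary rules, and show that both bounds are sharp. Proofs are in Appendix B.

**Aligned training loss and factorization error.** Put
$$
\mathcal E=\mathbb E\sum_t\sum_{i\in A_t}\mathrm{KL}\big(p(X_i\mid s_t)\,\|\,p^i_\theta(\cdot\mid s_t)\big),\qquad
\mathcal F=\mathbb E\sum_t\mathrm{TC}_{s_t}(A_t).
$$
The term $\mathcal E$ is the teacher-forced excess loss on the revealed tokens, which train–test aligned training aims to reduce. It vanishes for an exact denoiser. The following decomposition is known (Ben-Hamu et al., 2025; Lavenant & Zanella, 2025).

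**Proposition 3.1.** *Every ordering rule satisfies $\mathrm{KL}(p\|q)\le\mathcal E+\mathcal F$.*

**Every score.**

**Theorem 3.2.** *If each step is $\rho$-stable or reveals at most one position, then*
$$
\mathcal F\le\rho\,\mathrm{TC}.
$$

The scores may change arbitrarily with the revealed tokens. The constant $1$ is optimal. If $X$ consists of $L$ copies of a uniform symbol and a whole $\mathrm{Ber}_\rho$ shortlist is revealed, then $\mathcal F\ge(\rho L-1)\log V$, while $\mathrm{TC}=(L-1)\log V$.

**Every rule.** Rules that search over subsets, or whose scores depend on the other candidates, need not be stable. They still obey a distribution-free bound.

**Theorem 3.3.** *If the first $T$ steps are $\rho$-shortlisted, their contribution to $\mathcal F$ is at most*
$$
16\,\rho\sqrt T\;\mathrm{TC}\,\log_2\frac{4TL\log V}{\mathrm{TC}}.
$$
*The bound is read as zero when $\mathrm{TC}=0$. If each step reveals at most $m$ positions, the factor $\log_2(\cdot)$ may be replaced by $m$.*

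**Fixed-size shortlists.** Let $L=mT$ and $m\le N\le L$. Each step reveals $m$ positions from a shortlist of $\min\{N,M\}$ positions, drawn as in Lemma 2.3.

**Corollary 3.4.** *For every target and every score, taking the top $m$ gives*
$$
\mathcal F\le N'\log V\,\log(eL/N'),
$$
*where $N'=N$ for the uniform proposal and $N'=\min\{L,2\Lambda N\}$ in general. Any choice of $m$ positions gives*
$$
\mathcal F=O\big(\Lambda N\sqrt T\,\log V\cdot\min\{m,\log(4T)\}\big).
$$

**Matching lower bounds.** The gap between the two bounds is real, and it appears in the output law itself.

**Theorem 3.5.** *There are absolute constants $c,C_0>0$ such that the following holds. Suppose $m\ge2$ and $\max\{4m,C_0\log T\}\le N\le L/128$. Use uniform shortlists and the exact denoiser.*

1. *Some target and some ranking rule have $\mathrm{KL}(p\|q)\ge cG$ and $\mathcal F\ge cG\log V$, with $G=N\log(L/N)$.*
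2. *Some target and some rule choosing $m$ shortlisted positions satisfy the same bounds with $G=\min\{L,N\sqrt T\}$.*

Since $\mathcal F\le L\log V$ always, this completes Table 1. The ranking rate is determined up to a constant. So is the general rate when $m$ is bounded, and otherwise a factor $\log T$ remains.

The last statement shows that following a score more closely has an unavoidable cost.

**Proposition 3.6.** *Let $2\le m\le r$, with $r$ and $m$ dividing $L$. There are a target and a score such that, with the exact denoiser, every rule revealing $m$ of the $r$ best masked positions has*
$$
\mathrm{KL}(p\|q)=\frac{m-1}{r-1}\,\mathrm{TC}=\frac{(m-1)L}{r}\log V.
$$
*For $r=m$ the score can be confidence, with ties broken by position.*

A uniform choice of $m$ among the best $r$ is $(m/r)$-stable while $r$ positions remain. Theorem 3.2 therefore matches this cost on those steps within a factor of two.

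## 4. Consequences for Host Decoders

### 4.1. Step Counts for Arbitrary Scores

For random order, $O((1+\min\{\mathrm{TC},\mathrm{DTC}\}/\varepsilon)\log L)$ steps give $\mathcal F\le\varepsilon$ (Chen et al., 2025). Call a step *$\kappa$-selective* if it takes the best $\lceil N/\kappa\rceil$ positions of a uniform shortlist of size $N$.

**Corollary 4.1.** *Fix any score, $\kappa\ge1$ and $\varepsilon>0$. Shortlist sizes can be chosen so that $\mathcal F\le\varepsilon$ with either of the following schedules.*

1. *There are $O(\kappa(1+\mathrm{TC}/\varepsilon)\log L)$ steps, all $\kappa$-selective.*
2. *For any $\tau\in(0,1)$, there are $O((\kappa/\tau)(1+\mathrm{DTC}/\varepsilon)\log L)$ steps. A warm-up reveals an expected fraction $\tau$ of the positions at random, and all later steps are $\kappa$-selective.*

Upper bounds on $\mathrm{TC}$ or $\mathrm{DTC}$ may be used in their place. Since $\mathrm{DTC}\le H(X)$, part 2 with constant $\kappa$ and $\tau$ gives the $\widetilde O(H(X)/\varepsilon)$ step count of Cai & Li (2026), while the score picks most of the positions.

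### 4.2. Denoisers That Are Reliable Only on Some Tokens

A shortlist need not force a low-scoring token to be revealed. Suppose the visible tokens determine a set of *ready* masked positions, at which the denoiser has KL error at most $\delta$. Suppose also that, for every $x$ in the support of $p$:

- a ready masked position stays ready as more of $x$ is revealed;
- revealing all ready positions repeatedly completes $x$ within $D$ rounds.

**Corollary 4.2.** *Let $\rho,\varepsilon\in(0,1]$. For $D\lceil\rho^{-1}\log(L^2\log V/\varepsilon)\rceil$ steps, reveal the ready members of a $\mathrm{Ber}_\rho$ shortlist. Then fill any remaining positions uniformly. The output satisfies*
$$
\mathrm{KL}(p\|q)\le L\delta+\rho\,\mathrm{TC}+\varepsilon.
$$

No accuracy is required at positions that are not ready.

## 5. Conclusion, Limitation and Future Work

A random shortlist gives a convergence guarantee for every ordering module. For a fixed ratio $\kappa$, rankings keep the $1/T$ rate of random order up to a logarithm, and unrestricted choice has rate $1/\sqrt T$ up to a logarithm.

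The results concern forward KL and reveal-only decoding, and we report no experiments. They do not cover rules that inspect sampled values and then commit those same values, including Algorithm 3 of Bu et al. (2026) as written. Any change of sampling temperature is charged to $\mathcal E$. The rules in Theorem 3.5 are built to be bad, so a particular score may do much better. We do not know whether the logarithm in Theorem 3.3 is necessary.

## A. Additional Related Work

**Adaptive parallel decoding.** Ben-Hamu et al. (2025) bound the error of an adaptive step by an entropy budget. That bound accumulates over the steps, and Proposition 1 of Cai & Li (2026) shows that sorted entropy-sum decoding can have total error proportional to the entropy budget of the target. Bansal et al. (2026) and Wen et al. (2026) analyze schedules for structured targets such as walks and mixing chains. Xu & Bouyarmane (2026) characterize the output laws reachable by changing the reveal policy. Randomizing confidence rankings is an established heuristic (Chang et al., 2022). Anari et al. (2024) sample exactly by verifying drafts with many oracle calls per round, whereas our decoder accepts every token it writes.

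**Pinning and smoothing.** That random conditioning removes dependence is the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Our entropy curve $F$ is the Bernoulli form of the curves used by Chen et al. (2025) and Lavenant & Zanella (2025), and the warm-up in Corollary 4.1 follows the geometric schedule of the former. Theorem 3.3 applies pinning to a sample that the decoder never reveals, and pays for that sample through Lemma B.2. Embedding an adaptive draw in a larger uniform sample, as in Lemma 2.3(3), follows an idea of Haghtalab et al. (2021).

## B. Proofs

### B.1. The error decomposition and two budgets

**Proof of Proposition 3.1.** The rule sees only the history. Hence the teacher-forced probability of a history, given $X=x$, is the same for all $x$ consistent with it. So the law of $X$ given $s$, and also given $(s,A)$, is $p$ conditioned on the visible tokens.

The teacher-forced chain and the decoder use the same kernels for $A$. By the chain rule, the divergence between their path laws is
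$$
\mathbb E\sum_t\mathrm{KL}\Big(p(X_{A_t}\mid s_t)\,\Big\|\prod_{i\in A_t}p_\theta^i(\cdot\mid s_t)\Big)=\mathcal F+\mathcal E.
$$
Data processing finishes the proof. □

Fix a state $s$ and drop its subscript from $H$ and $I$. Let $s^A$ be the random state obtained by revealing $X_A$.

**Lemma B.1 (First budget).** *For every fixed $A\subseteq\mathcal M$,*
$$
\Delta_s(A):=\mathrm{TC}(s)-\mathbb E\,\mathrm{TC}(s^A)=\mathrm{TC}_s(A)+\sum_{j\in\mathcal M\setminus A}I(X_j;X_A). \tag{1}
$$
*The function $\Delta_s$ is increasing. For every rule, $\mathbb E\,\mathrm{TC}(s_t)\le\mathrm{TC}$ and $\mathcal F\le\mathbb E\sum_t\Delta_{s_t}(A_t)\le\mathrm{TC}$.*

*Proof.* We have $\mathbb E\,\mathrm{TC}(s^A)=\sum_{j\in\mathcal M\setminus A}H(X_j\mid X_A)-H(X_{\mathcal M})+H(X_A)$, which gives (1). So further reveals never increase the expected total correlation. This gives monotonicity, and the sum telescopes. □

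For $Z_u\sim\mathrm{Ber}_u$, define $F(u)=\mathbb E\,H(X_{Z_u})$. Differentiating in each inclusion probability gives
$$
F'(u)=\sum_{j\in\mathcal M}\mathbb E\,H(X_j\mid X_{Z_u\setminus j}).
$$
This is nonincreasing, so $F$ is concave. Also $F(0)=0$ and $\mathrm{TC}(s)=F'(0)-F(1)=\int_0^1(F'(0)-F'(v))\,dv$. Therefore
$$
uF(1)\le F(u)\le uF'(0),\qquad F'(0)-F'(u)\le\frac{\mathrm{TC}(s)}{1-u}. \tag{2}
$$

Suppose positions are independently assigned to disjoint sets $Z$ and $B$, with probabilities $u$ and $h$. The expected total correlation of $X_B$ given $X_Z$ is then
$$
hF'(u)-\big(F(u+h)-F(u)\big)\le h\big(F'(u)-F'(u+h)\big). \tag{3}
$$

The second budget limits the information that revealed tokens share with a fresh random sample of the masked tokens.

**Lemma B.2 (Second budget).** *Let $0<\theta<1$ and $J_\theta(s,A)=\mathbb E\,I(X_A;X_{Z\setminus A})$, where $Z\sim\mathrm{Ber}_\theta$ is independent of $A$. For every rule,*
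$$
\mathbb E\sum_tJ_\theta(s_t,A_t)\le\frac{\theta}{1-\theta}\,\mathrm{TC}.
$$

*Proof.* Let $\Psi(s)=F(\theta)/\theta-F(1)$. By (2), $0\le\Psi(s)\le\mathrm{TC}(s)$. For fixed $A$,
$$
\begin{aligned}
\Psi(s)-\mathbb E\Psi(s^A)
&=\theta^{-1}\mathbb E\big[H(X_Z)-H(X_{Z\setminus A}\mid X_A)\big]-H(X_A)\\
&=\theta^{-1}J_\theta+\theta^{-1}\mathbb E\,H(X_{Z\cap A}\mid X_{Z\setminus A})-H(X_A).
\end{aligned}
$$
The sets $Z\cap A$ and $Z\setminus A$ are independent. Apply the first inequality of (2) to the law of $X_A$ given $X_{Z\setminus A}$. It shows that the middle term is at least $\mathbb E\,H(X_A\mid X_{Z\setminus A})=H(X_A)-J_\theta$. The drop in $\Psi$ is thus at least $(\theta^{-1}-1)J_\theta$. Sum over the steps. □

### B.2. Stable rules

**Proof of Theorem 3.2.** The chain rule gives, for every $B$,
$$
\mathrm{TC}_s(B)\le\sum_{j\in B}I(X_j;X_{B\setminus j}). \tag{4}
$$
At a state with a $\rho$-stable step, let
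$$
e=\mathbb E\,\mathrm{TC}_s(A),\quad U=\mathbb E\sum_{j\in A}I(X_j;X_{A\setminus j}),\quad U'=\mathbb E\sum_{j\in\mathcal M\setminus A}I(X_j;X_A).
$$
Apply stability with $f(B)=I(X_j;X_B)$ and sum over $j$. This gives $U\le\rho(U+U')$. Since $e\le U$ by (4), we get $(1-\rho)e\le\rho U'$. By (1),
$$
e\le\rho(e+U')=\rho\,\mathbb E\Delta_s(A). \tag{5}
$$
A step revealing at most one position has $e=0$. Sum (5) using Lemma B.1. □

**Proof of Lemma 2.3.** Condition on the scores or the choice map, with ties broken in advance.

*Part 1.* Let $\mu=\mathbb E f(c(C\setminus j))$. The set $C\setminus j$ is independent of the event $j\in C$. Substitutability gives $\mathbb E[\mathbf 1\{j\in A\}f(A\setminus j)]\le\rho\mu$. The event $j\notin C$ gives $\mathbb E[\mathbf 1\{j\notin A\}f(A)]\ge(1-\rho)\mu$. Together these imply stability.

*Part 2.* Every step is $1$-stable, so assume the claimed parameter is below $1$. Give each position $i$ an independent exponential clock $E_i$ whose rate is its proposal mass $w_i$. The shortlist consists of the first $N$ clocks to ring.

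Fix $j$, and let $\sigma$ be the order of the other clocks. Let $B$ be the best $m-1$ positions among the first $N-1$ of $\sigma$. The shortlist consists of those $N-1$ positions and one more. So $B\subseteq A\setminus j$ always, with equality when $j\in A$. Thus
$$
\mathbb E[\mathbf 1\{j\in A\}f(A\setminus j)]\le\max_\sigma\mathbb P(j\in C\mid\sigma)\cdot\mathbb E f(A\setminus j).
$$
For the uniform proposal this probability is $N/M$. In general, given $\sigma$, the first $N$ gaps between the other clocks are exponential with rates at least $1-\Lambda N/M\ge1/2$. The $N$th of them therefore rings at mean time at most $2N$, and $\mathbb P(j\in C\mid\sigma)\le2Nw_j$.

*Part 3.* Now let $\sigma$ be the order of all clocks. By the same mean bound and Markov's inequality, given any $\sigma$, the $N$th clock rings by time $4N$ with probability at least $1/2$. Draw $\sigma$ from its usual law, and draw the times conditionally on $\sigma$ and this event. The shortlist keeps its law, and the clocks have density at most $2$ relative to independent clocks.

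The set $\{i:w_iE_i\le-\log(1-\rho)\}$ contains the shortlist, because $4Nw_i\le\rho$. For independent clocks it has law $\mathrm{Ber}_\rho$. □

### B.3. Proof of Theorem 3.3

Assume $\mathrm{TC}>0$. Put $k=\lceil\sqrt T\rceil\le2\sqrt T$ and $\ell=\log_2(4TL\log V/\mathrm{TC})\ge2$. The claim involving $m$ is trivial for $m=1$, so take $m\ge2$ there. If $\rho k>1/16$, then $32\rho\sqrt T>1$, and both claims follow from $\mathcal F\le\mathrm{TC}$. Assume from now on that $\rho k\le1/16$.

Fix a state. Give each masked position a uniform label in $[0,1)$, independently of everything else. For $w$ a power of two, cut $[0,1)$ into $w$ equal intervals. This partitions $A$ into groups $A^1,\dots,A^w$ and $C$ into groups $C^1,\dots,C^w$. Define
$$
G_w(s)=\mathbb E\sum_{g=1}^w\mathrm{TC}_s(A^g).
$$
Then $G_1(s)$ is the error of the step. For disjoint sets, $\mathrm{TC}_s(B\cup B')=\mathrm{TC}_s(B)+\mathrm{TC}_s(B')+I(X_B;X_{B'})$. By symmetry of the labels,
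$$
G_{w/2}(s)-G_w(s)=\frac w2\,\mathbb E\,I(X_{A^1};X_{A^2}). \tag{6}
$$

#### Step 1: one level of the partition

Let $h=\rho/w$ and $\theta=2kh$. For $0\le j<k$, let $Z^j$ contain each position of $\mathcal M\setminus C$ independently with probability $jh/(1-\rho)\le\theta$. By the chain rule and monotonicity of mutual information,
$$
I(X_{A^1};X_{A^2})\le I(X_A;X_{Z^j})+I(X_{C^1};X_{C^2}\mid X_{Z^j}). \tag{7}
$$
Given $(A,C)$, we can couple $Z^j$ inside $Z\setminus A$ with $Z\sim\mathrm{Ber}_\theta$. So the first term has mean at most $\mathbb E J_\theta(s,A)$.

The second term is nonnegative and does not involve the rule's choice. Its mean is therefore at most twice its mean when $C\sim\mathrm{Ber}_\rho$. In that case positions fall independently into the disjoint sets $C^1,C^2,Z^j$ with probabilities $h,h,jh$. The mean is then
$$
2F((j+1)h)-F(jh)-F((j+2)h).
$$
The average over $0\le j<k$ telescopes. By concavity, (2) and $(k+1)h\le1/2$, it equals
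$$
\frac{F(h)-\big(F((k+1)h)-F(kh)\big)}{k}\le\frac hk\big(F'(0)-F'((k+1)h)\big)\le\frac{2h}{k}\,\mathrm{TC}(s).
$$
Averaging (7) over $j$ and using (6) gives
$$
G_{w/2}(s)-G_w(s)\le\frac w2\,\mathbb E J_\theta(s,A)+\frac{2\rho}{k}\,\mathrm{TC}(s).
$$
Sum over the $T$ steps, using Lemmas B.1 and B.2 together with $w\theta/2=k\rho$, $\theta\le1/2$ and $T\le k^2$:
$$
\mathbb E\sum_{t<T}\big(G_{w/2}(s_t)-G_w(s_t)\big)\le4k\rho\,\mathrm{TC}. \tag{8}
$$

#### Step 2: the finest level

Consider $W\ge2$ groups. Given $A$, the group $A^1$ contains each element independently with probability $1/W$. In particular, $A^1\setminus a$ is independent of the event $a\in A^1$. By (4),
$$
G_W(s)\le\frac{W}{W-1}\,\mathbb E\sum_{a\in A\setminus A^1}I(X_a;X_{A^1})\le2\,\mathbb E\,Y_{A^1}.
$$
Here, for $B\subseteq C^1$, we set
$$
Y_B=\sum_{a\in C\setminus C^1}I(X_a;X_B),\qquad \mu_B=\sum_{a\in\mathcal M\setminus C^1}I(X_a;X_B).
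$$

The set $A^1$ may depend on all of $C$, so we compare these sums uniformly over $B$, as in a sample-compression bound. Let $R=\max_{B\subseteq C^1}(Y_B-2\rho\mu_B)$. Taking $B=\emptyset$ shows that $R\ge0$.

Suppose first that $C\sim\mathrm{Ber}_\rho$. Given $C^1$, the other positions belong to $C$ independently with probability at most $\rho$. Each summand lies in $[0,\log V]$, and $e^y\le1+2y$ on $[0,1]$. Hence
$$
\mathbb E\big[e^{Y_B/\log V}\mid C^1\big]\le e^{2\rho\mu_B/\log V}.
$$
Summing over $B$ gives $\mathbb E[e^{R/\log V}\mid C^1]\le2^{|C^1|}$. By Jensen's inequality, $\mathbb ER\le\rho L\log V/W$. Under the actual law of $C$, this bound at most doubles.

By Lemma B.1, $\mu_{A^1}\le\Delta_s(A^1)\le\Delta_s(A)$. Therefore $G_W(s)\le4\rho\,\mathbb E\Delta_s(A)+4\rho L\log V/W$, and
$$
\mathbb E\sum_{t<T}G_W(s_t)\le4\rho\,\mathrm{TC}+\frac{4\rho TL\log V}{W}. \tag{9}
$$

#### Step 3: summing the levels

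Let $W$ be the least power of two that is at least $2TL\log V/\mathrm{TC}$. Then $W\ge2$ and $\log_2W\le\ell$. Adding (8) over $w=2,4,\dots,W$ to (9) bounds the error by
$$
(4k\ell+6)\,\rho\,\mathrm{TC}\le11\rho\sqrt T\,\ell\,\mathrm{TC}.
$$

For the second claim, take $Z^j$ as in Step 1 with $h=\rho$ and $\theta=2k\rho$. Conditioning on $X_{Z^j}$ lowers the total correlation of $X_A$ by at most $\sum_{a\in A}I(X_a;X_{Z^j})$. Total correlation is also increasing in the set. So
$$
\mathrm{TC}_s(A)\le m\,I(X_A;X_{Z^j})+\mathrm{TC}_s(C\mid X_{Z^j}).
$$
Average over $j$. By (3), (2) and the density bound, the last term has mean at most $4\rho\,\mathrm{TC}(s)/k$. The two budgets then bound the total error by
$$
4(m+1)k\rho\,\mathrm{TC}\le16m\rho\sqrt T\,\mathrm{TC}.\qquad\square
$$

### B.4. Proof of Corollary 3.4

Let $M_t=L-mt$ and $b_t=\mathbb E\,\mathrm{TC}(s_t)\le M_t\log V$. For a ranking, step $t$ is stable with parameter $\rho_t=\min\{1,N'/M_t\}$, which is nondecreasing in $t$. Put $\rho_{-1}=0$. By (5) and summation by parts,
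$$
\mathcal F\le\sum_{t<T}(\rho_t-\rho_{t-1})b_t\le\log V\sum_{t<T}\rho_t(M_t-M_{t+1})\le\log V\int_0^L\min\{1,N'/x\}\,dx.
$$
The integral equals $N'\log(eL/N')$.

For an arbitrary rule, let $n_i=L2^{-i}$. Epoch $i$ consists of the steps with $n_i/2<M_t\le n_i$, of which there are at most $T2^{-i}$. If $n_i>8\Lambda N$, Lemma 2.3(3) makes them $(8\Lambda N/n_i)$-shortlisted.

Apply Theorem 3.3 to the conditional target at the start of the epoch. Its bound increases with the total correlation on the admissible range, and that total correlation is at most $\log V$ per masked position. The epoch therefore costs at most
$$
128\,\Lambda N\sqrt{T2^{-i}}\,\log V\cdot\min\{m,\log_2(4T)\}.
$$
These terms form a geometric series. The remaining epochs together cost at most $8\Lambda N\log V$ by Lemma B.1. □

### B.5. Lower bounds

A *block target* has disjoint blocks of positions. Each block holds copies of its own independent uniform symbol. Positions outside the blocks are constant, and we call them *fillers*.

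Consider a rule that ignores token values. For each block, count the positions revealed in the step that first touches it, and subtract one. Let $S$ be the sum of these numbers. With the exact denoiser, $q(x)=p(x)\,\mathbb EV^{-S}$ on the support of $p$. Hence
$$
\mathrm{KL}(p\|q)=-\log\mathbb EV^{-S}\ge-\log\mathbb E2^{-S},\qquad\mathcal F=\mathbb ES\cdot\log V.
$$
By Jensen's inequality, Theorem 3.5 follows once we show $\mathbb E2^{-S}\le e^{-cG}$. Below, $c>0$ is an absolute constant that may change between occurrences. We take $C_0$ large enough that $2^N\ge4T$ and that the final sums of at most three exponentials can be absorbed into $c$.

**Lemma B.3.** *Let $C$ be a uniform $N$-subset of $M$ positions, with $N\ge2$.*

1. *Fix $b$ disjoint cells of size $d\ge2$, with $Nd\le M$. Let $\xi$ count the cells containing at least two points of $C$. For every integer $k\ge1$,*
$$
\mathbb E\,2^{-\min\{\xi,k\}}\le\exp\big(-\min\{k,\,b(Nd/M)^2\}/280\big).
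$$
2. *For an integer $j\ge1$, a fixed set of density at most $16^{-j}$ contains more than $3N/4$ points of $C$ with probability at most $4^{-jN}$.*

*Proof.* Let $Y$ count the pairs of shortlisted points in one cell. Then $\mathbb EY\ge(Nd/M)^2/8$. Given that a particular pair is shortlisted, the mean of $Y$ is at most $1+2+1/2$. So $\mathbb EY^2\le\frac72\mathbb EY$, and the second-moment inequality gives
$$
\mu:=\mathbb E\xi\ge b(Nd/M)^2/28.
$$

The membership indicators of $C$ are negatively associated (Joag-Dev & Proschan, 1983). In particular, a product of nonnegative decreasing functions of disjoint groups of them has mean at most the product of the means. Thus $\mathbb E2^{-\xi}\le e^{-\mu/2}$. Since $2^{-\min\{\xi,k\}}\le2^{-k}+(1-2^{-k})2^{-\xi}$,
$$
\mathbb E\,2^{-\min\{\xi,k\}}\le2^{-k}+(1-2^{-k})e^{-\mu/2}.
$$
Put $y=\min\{k,\mu\}$. If $y\ge4$, the right side is at most $2e^{-y/2}\le e^{-y/4}$. If $y\le4$, it is at most $1-\frac12(1-e^{-y/2})\le1-y/10$. This proves part 1.

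For part 2, a union bound over subsets of the draws gives $2^N16^{-3jN/4}\le4^{-jN}$. □

**Proof of Theorem 3.5(1).** Let $M_i=L\,16^{-(i-1)}$ for $1\le i\le K$, where $K$ is maximal with $M_K\ge128N$. Then $K\ge c\log(L/N)$. Level $i$ has $n=\lfloor N/m\rfloor$ blocks. Each consists of $m$ cells of size $d_i=\lfloor M_i/(64N)\rfloor\ge2$. The blocks of levels $i,i+1,\dots$ occupy at most $M_i/60$ positions in total.

Starting at the first step with at most $M_i$ masked positions, the blocks of level $i$ take one turn each, on consecutive steps. During these turns the masked count lies in $[M_i/2,M_i]$. The ranking puts first the block whose turn it is, if any. It puts last the blocks still waiting for their turn, with later levels below earlier ones. All other positions lie in between.

Call level $i$ *spoiled* at a step if a waiting block of that level is touched. This requires more than $N-m\ge3N/4$ shortlisted positions to lie in levels $i,i+1,\dots$. Suppose one step spoils $j$ specified levels, the earliest being $i$. At least $M_i/2$ positions are then masked. More than $3N/4$ shortlisted positions must lie in levels $i+j-1,i+j,\dots$, which have density at most $16^{-j}$. By Lemma B.3(2), this has conditional probability at most $4^{-jN}$.

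Let $J=\lceil K/2\rceil$. A union bound over $J$ levels and their spoiling steps gives
$$
\mathbb P(\text{at least }J\text{ levels are spoiled})\le2^KT^J4^{-JN}\le2^{-NK/2}.
$$

On the turn of an untouched block, let $\xi$ count its cells with at least two shortlisted points. The step adds at least $\min\{\xi,m-1\}$ to $S$. Since $1/128\le Nd_i/M\le1$, Lemma B.3(1) shows that it multiplies $2^{-S}$ by a factor of conditional mean at most $e^{-cm}$. If $u$ is the number of such turns, it follows that $\mathbb E[2^{-S}e^{cmu}]\le1$.

When fewer than $J$ levels are spoiled, $u\ge nK/2$. As $nm\ge N/2$, we obtain
$$
\mathbb E2^{-S}\le e^{-cNK}+2^{-NK/2},
$$
which gives the claim. □

**Proof of Theorem 3.5(2).** Take $b=\lfloor L/(32d)\rfloor$ blocks of size $d=\max\{2,\lceil L/(N\sqrt T)\rceil\}$. The size conditions give $T\ge512$ and $Nd\le L/2$. Hence $b\ge L/(64d)\ge cG$.

In each of the first $\lfloor T/2\rfloor$ steps, the rule finds the untouched blocks with at least two shortlisted positions. It takes a pair from as many of them as possible, up to $\lfloor m/2\rfloor$. It completes the step with fillers, and uses other shortlisted positions only if the fillers run out. Later steps are arbitrary and ignore token values.

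During the first $\lfloor T/2\rfloor$ steps, $M\ge L/2$, so the blocks have density at most $1/16$. Call such a step *bad* if fewer than $m$ fillers are shortlisted. By Lemma B.3(2), this has conditional probability at most $4^{-N}$. With $r=\lceil b/(4m)\rceil$, the probability of at least $r$ bad steps is at most $(T4^{-N})^r\le2^{-Nr}\le2^{-b}$.

While at least $b/2$ blocks are untouched, apply Lemma B.3(1) with these blocks as cells. We have
$$
\frac b2\Big(\frac{Nd}{M}\Big)^2\ge\frac{N^2d}{128L}\ge\frac{N}{128\sqrt T}.
$$
So each such step multiplies $2^{-S}$ by a factor of conditional mean at most $\exp(-c\min\{m,N/\sqrt T\})$. As in part 1, the event that all $\lfloor T/2\rfloor$ steps are of this kind contributes at most $e^{-cG}$ to $\mathbb E2^{-S}$.

Otherwise more than $b/2$ blocks have been touched during these steps. Each either supplied a pair, adding at least one to $S$, or was first touched in a bad step. Thus $S\ge b/4$, or there were at least $r$ bad steps. Altogether
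$$
\mathbb E2^{-S}\le e^{-cG}+2^{-b/4}+2^{-b},
$$
which gives the claim. □

**Proof of Proposition 3.6.** Use $L/r$ consecutive blocks of size $r$, and rank the first untouched block on top. Each of the first $L/r$ steps writes $m$ independent uniform symbols into a new block. All later tokens are determined. On the support of $p$, we have $q(x)=V^{-mL/r}$ and $p(x)=V^{-L/r}$. Also $\mathrm{TC}=(r-1)(L/r)\log V$. When $r=m$, every masked token always has confidence $1/V$, so breaking ties by position gives this ranking. □

### B.6. Step counts

**Proof of Corollary 4.1.** For $\rho\in(0,1]$, use shortlists of size $N=\max\{1,\lfloor\rho M\rfloor\}$. Each step is $\rho$-stable or reveals one position. It reveals at least $\rho M/(2\kappa)$ positions, so there are at most $1+2\kappa\rho^{-1}\log L$ steps. Part 1 follows from Theorem 3.2 with $\rho=\min\{1,\varepsilon/\mathrm{TC}\}$.

For part 2, let $F$ be the entropy curve of $p$ and put $\varphi(u)=F'(u)-F'(1)$. This function is nonincreasing, and $\int_0^1\varphi=\mathrm{DTC}$. The chain rule, started at $j$, shows that $I(X_j;X_{-j})\le\mathrm{DTC}$. Hence $\varphi(0)=\sum_jI(X_j;X_{-j})\le L\cdot\mathrm{DTC}$.

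Give the positions independent uniform labels. Warm-up step $t$ reveals those with labels in $(u_t,u_{t+1}]$, where
$$
u_0=0,\qquad u_{t+1}=\min\{\tau,\;u_t+\eta(u_t+1/L)\},\qquad\eta=\min\{1,\varepsilon/(4\,\mathrm{DTC})\}.
$$
This takes $O(\eta^{-1}\log L)$ steps. By (3) and integration by parts, their error is at most
$$
\eta\sum_t(u_t+1/L)\big(\varphi(u_t)-\varphi(u_{t+1})\big)\le\eta\Big(\int_0^1\varphi+\frac{\varphi(0)}L\Big)\le\frac\varepsilon2.
$$
By (4), the state after the warm-up has $\mathbb E\,\mathrm{TC}(s)\le(1-\tau)\varphi(\tau)\le\mathrm{DTC}/\tau$. Continue with the selective steps above, taking $\rho=\min\{1,\tau\varepsilon/(2\,\mathrm{DTC})\}$. Theorem 3.2, applied conditionally on that state, bounds their error by $\varepsilon/2$. □

**Proof of Corollary 4.2.** Taking the ready members of the shortlist is substitutable. Those steps therefore contribute at most $L\delta+\rho\,\mathrm{TC}$ to $\mathcal E+\mathcal F$.

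Let $k=\lceil\rho^{-1}\log(L^2\log V/\varepsilon)\rceil$. Given $X=x$, let $r(i)\le D$ be the round in which position $i$ would be revealed if all ready positions were taken. Draw shortlist coins for all positions at all steps. Except with probability $Le^{-\rho k}\le\varepsilon/(L\log V)$, the coin of each position $i$ succeeds during the $r(i)$th group of $k$ steps. On this event, induction on the rounds and monotonicity of readiness show that every position is revealed.

Otherwise the final uniform fill adds at most $L\log V$ to the path divergence. Its expected contribution is at most $\varepsilon$, and Proposition 3.1 completes the proof. □
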